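\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bLam}{\boldsymbol\Lambda}\newcommand{\bSig}{\boldsymbol\Sigma}
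\newcommand{\bOm}{\boldsymbol\Omega}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bGam}{\boldsymbol\Gamma}\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\bphi}{\boldsymbol\phi}\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\cS}{\mathcal S}\newcommand{\cM}{\mathcal M}
\newcommand{\se}{\sigma_e^2}\newcommand{\sg}{\sigma_\gamma^2}
\newcommand{\sa}{\sigma_\alpha^2}\newcommand{\sbb}{\sigma_\beta^2}

\title{Sharp expansions of the inverse covariance matrix\\ for unbalanced crossed designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse of the covariance matrix $\bV$ of the response in linear mixed models with crossed random effects and unequal cell sizes. For a $g\times h$ table with smallest cell size $m_L\ge1$, Lyu, Sisson and Welsh gave a block-diagonal approximation to $\bV^{-1}$ with entrywise error $O(\min(g,h)^{-1+\varepsilon}m_L^{-2})$. We give a closed form whose error is at most $4/(\sg\,gh\,m_L^2)$, where $\sg$ is the interaction variance, for every table size and every degree of unbalance. This is the simplest case of a general expansion. For any number of factors and any set of interactions, with empty cells allowed, we write $\bV^{-1}$ exactly as a sum of terms indexed by sets $T$ of factors. We prove that the entries of the term for $T$ are of order $\prod_{k\in T}(\kappa/g_k)$, where $g_k$ is the number of levels of factor $k$ and $\kappa$ is a condition number of the design. The dependence on $\kappa$ and on each $g_k$ is sharp, and each truncation has the best order attainable from the cell sizes that it uses.
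\end{abstract}

\section{Introduction}

Crossed random effects arise when responses are classified by several factors, none of them nested in another: pupils and test items, customers and products, or exporters, importers and years. The likelihood, the generalized least squares estimator and the best linear unbiased predictor all involve the inverse of the covariance matrix $\bV$ of the response. With equal cell sizes, $\bV$ is a sum of commuting Kronecker products and $\bV^{-1}$ is explicit \cite{SH}. Searle and Rudan \cite{SR} asked for a corresponding expression when the cell sizes differ. The exact formulae in \cite{WK,Davis} reduce the problem to smaller inverses, but these still grow with the number of levels and do not reveal the size of individual entries.

Lyu, Sisson and Welsh \cite{LSW} recently considered the two-way model with row, column, interaction and error variances $\sa,\sbb,\sg,\se$, on a $g\times h$ table with cell sizes $m_{ij}\ge m_L\ge1$. Their main result \cite[Theorem 3]{LSW} states that, as $g,h\to\infty$ with bounded variance components,
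\begin{equation}\label{eq:LSW}
\bV^{-1}=\frac1{\se}\bI_n-\frac{\sg}{\se}\diag\Bigl[\frac{\bJ_{m_{ij}}}{\se+m_{ij}\sg}\Bigr]
+O\Bigl(\frac1{\min(g,h)^{1-\varepsilon}m_L^2}\Bigr)
\end{equation}
entry by entry. Here $\bJ_m$ is the $m\times m$ matrix of ones and $0\le\varepsilon<1$, with $\varepsilon=0$ under a further condition. They also suggest an extension to more factors, without stating a result. The leading matrix in \eqref{eq:LSW} contains neither $\sa$ nor $\sbb$, so the whole effect of crossing is left in the remainder.

The closest other results concern information matrices of fixed effects. For two factors with comparable numbers of levels, Yan, Leng and Zhu \cite[Proposition 1]{YLZ} and Fern\'andez-Val and Weidner \cite[Appendix D]{FW} approximated the inverse using the reciprocals of the diagonal entries, with entrywise error of order $1/(gh)$. Bounds of this kind for sparse tables and general graphs appear in \cite{LRH,JW,Peng}. Stammann \cite{Stammann} and Czarnowske and Stammann \cite{CS} obtained a diagonal approximation for three-way tables with two-factor interactions and proportionally growing dimensions. These approximations are fixed-effects counterparts of the closed-form terms of the expansion below. We know of no earlier bounds for the higher terms with an arbitrary number of factors.

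We consider $K\ge2$ factors with $2\le g_1\le\dots\le g_K$ levels and write $[K]=\{1,\dots,K\}$. A cell is a vector of levels $c=(c_1,\dots,c_K)$ and holds $m_c\ge0$ observations. For an observation $x$ in cell $c$, the model is
\begin{equation}\label{eq:model}
y_x=\mu_x+\sum_{S\in\cS}u_S(c_S)+\gamma_c+e_x ,
\end{equation}
where $\mu_x$ is the mean, $\cS$ is any nonempty family of proper subsets of $[K]$, and $c_S=(c_k)_{k\in S}$. The random terms are centred and uncorrelated, with variances $\sigma_S^2\ge0$, $\sg\ge0$ and $\se>0$. The model of \cite{LSW} has $K=2$, $\cS=\{\{1\},\{2\}\}$ and no empty cells.

Our main result, Theorem~\ref{thm:main}, bounds every term of an exact finite expansion of $\bV^{-1}$ under \eqref{eq:model}. The term of order zero is the matrix in \eqref{eq:LSW}. Stopping at order $r$ leaves an error of order $\kappa^{r+1}/(g_1\cdots g_{r+1})$. The bounds are non-asymptotic, hold uniformly in the variances $\sigma_S^2$, and place no restriction on the relative sizes of the $g_k$. In the setting of \cite{LSW}, we obtain \eqref{eq:LSW} with $\varepsilon=0$ and the best constant, and we reduce the error to $4/(\sg\,gh\,m_L^2)$ by adding explicit row and column terms.

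Section~\ref{sec:prelim} sets out the notation and the expansion. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:num} evaluates them on the designs simulated in \cite{LSW}, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

There are $N=g_1\cdots g_K$ cells and $n=\sum_cm_c\ge1$ observations. For $T\subseteq[K]$ put $g_T=\prod_{k\in T}g_k$. The observations $x$ and $x'$ always lie in the cells $c$ and $c'$, respectively. Define
\[
\lambda_c=\se+m_c\sg,\qquad w_c=m_c/\lambda_c,\qquad \bLam=\diag(\lambda_c),\qquad \bW=\diag(w_c).
\]
Let $m_L$ and $m_U$ be the smallest and largest sizes of a nonempty cell, and let $\lambda_L$, $w_L$ and $w_U$ be the corresponding values of $\lambda_c$ and $w_c$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $C_K$ for a constant depending only on $K$. The symbol $\top$ denotes transposition without complex conjugation.

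\subsection{Matrix form}

Let $\bF$ be the $n\times N$ incidence matrix of observations and cells. Let $\bZ_S$ be the Kronecker product whose $k$th factor is $\bI_{g_k}$ if $k\in S$ and the vector of ones $\bone_{g_k}$ otherwise. Then
\[
\bV=\se\bI_n+\sg\bF\bF^\top+\bF\bD\bF^\top,\qquad \bD=\sum_{S\in\cS}\sigma_S^2\bZ_S\bZ_S^\top .
\]

A \emph{$T$-subtable} is a set of cells obtained by fixing the levels of all factors outside $T$. The effects that are not shared between different $T$-subtables are those in $\cS_T=\{S\in\cS:S\cup T=[K]\}$. Keeping only these gives
\[
\bV_T=\se\bI_n+\sg\bF\bF^\top+\bF\bD_T\bF^\top,\qquad
\bD_T=\bL_T\bL_T^\top,\qquad \bL_T=[\sigma_S\bZ_S]_{S\in\cS_T}.
\]
The matrix $\bV_T$ is block diagonal, with one block for each $T$-subtable. We have $\bV_{[K]}=\bV$, and $\bV_\emptyset^{-1}$ is the leading matrix in \eqref{eq:LSW}. Define
\begin{equation}\label{eq:U}
\bU_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\bV_R^{-1},\qquad
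\bV_{(r)}^{-1}=\sum_{|T|\le r}\bU_T .
\end{equation}
By inclusion--exclusion,
\begin{equation}\label{eq:expansion}
\bV^{-1}=\sum_{T\subseteq[K]}\bU_T .
\end{equation}
The truncation $\bV_{(r)}^{-1}$ needs inverses only on subtables with at most $r$ factors. The following standard reduction moves the problem from observations to cells.

\begin{lemma}\label{lem:reduce}
Let $\bH_T=\bL_T(\bI+\bL_T^\top\bW\bL_T)^{-1}\bL_T^\top$, with $\bH_T=\mathbf 0$ if $\cS_T$ is empty, and let $\bP_T=\bW^{1/2}\bH_T\bW^{1/2}$. Then
\begin{equation}\label{eq:woodbury}
\bV_T^{-1}=\bV_\emptyset^{-1}-\bF\bLam^{-1}\bH_T\bLam^{-1}\bF^\top,\qquad
\bP_T=\bI-(\bI+\bW^{1/2}\bD_T\bW^{1/2})^{-1},
\end{equation}
and $\det\bV_T=\det\bV_\emptyset\,\det(\bI+\bW^{1/2}\bD_T\bW^{1/2})$. If no cell is empty and $\bSig=\bW^{-1}+\bD$, then
\begin{equation}\label{eq:means}
\bV^{-1}(x,x')=\bV_\emptyset^{-1}(x,x')-\frac{1\{c=c'\}}{m_c\lambda_c}+\frac{\bSig^{-1}(c,c')}{m_cm_{c'}} .
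\end{equation}
\end{lemma}

In particular, $\bV_{(1)}^{-1}$ always has a closed form. If $S=[K]\setminus\{k\}$ belongs to $\cS$ and $c,c'$ lie in the same $\{k\}$-subtable $\ell$, then
\begin{equation}\label{eq:line}
\bU_{\{k\}}(x,x')=-\frac{\sigma_S^2}{\lambda_c\lambda_{c'}\,(1+\sigma_S^2\sum_{b\in\ell}w_b)} .
\end{equation}
In all other cases $\bU_{\{k\}}(x,x')=0$.

\subsection{Condition number of a design}

Let $\cM\subseteq\mathbb R^N$ be the span of the columns of the matrices $\bZ_S$, $S\in\cS$, and let $q=\dim\cM$. Define
\[
\omega=\min_{\bv\in\cM,\ \|\bv\|=1}\bv^\top\bW\bv,\qquad \kappa=w_U/\omega\ge1 .
\]
Neither quantity depends on the $\sigma_S^2$. We call the design \emph{connected} if $\omega>0$, that is, if no nonzero vector in $\cM$ vanishes on all nonempty cells. For the two-way model this is the usual notion of connectedness.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
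\item[(a)] If no cell is empty, then $\omega\ge w_L$ and
$\kappa\le\min\{m_U/m_L,\ 1+\se/(m_L\sg)\}$.
\item[(b)] Suppose that cells are nonempty independently, each with probability at least $p$. Then $\omega\ge pw_L/2$ with probability at least $1-q\exp\{-pN/(8q)\}$.
\item[(c)] For every connected design, $\|\bH_{[K]}\|_{\max}\le q/(N\omega)$.
\end{enumerate}
\end{lemma}

\section{Inverse Covariance Matrix}\label{sec:main}

\subsection{Expansion over subtables}

The identity \eqref{eq:expansion} is useful because of cancellation in \eqref{eq:U}: each factor $k\in T$ makes $\bU_T$ smaller by a further factor of order $\kappa/g_k$. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} on a connected design, and let $\emptyset\ne T\subseteq[K]$. Then $\bU_T(x,x')=0$ unless $c$ and $c'$ lie in the same $T$-subtable, and
\begin{equation}\label{eq:main}
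|\bU_T(x,x')|\le\frac{5}{(m_c\lambda_c\,m_{c'}\lambda_{c'})^{1/2}}\;
\prod_{k\in T}\min\Bigl\{2,\ \frac{256\,|T|^2\kappa}{g_k}\Bigr\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] For $r=0,\dots,K-1$,
\[
\|\bV^{-1}-\bV_{(r)}^{-1}\|_{\max}\le\frac{C_K\,\kappa^{r+1}}{m_L\lambda_L\;g_1\cdots g_{r+1}} .
\]
\item[(b)] If $T=\{k:c_k\ne c'_k\}$ is nonempty, then $|\bV^{-1}(x,x')|\le C_K\kappa^{|T|}/(m_L\lambda_Lg_T)$.
\item[(c)] We have $\log\det\bV=\sum_{T}\ell_T$, where $\ell_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\log\det\bV_R$. With $\sigma^2=\sum_{S\in\cS}\sigma_S^2$ and $T\neq\emptyset$,
\[
|\ell_T|\le C_K\,\frac{N\kappa^{|T|}}{g_T}\,\log\{N(1+w_U\sigma^2)\}.
\]
\end{enumerate}
\end{corollary}

Four remarks explain the range of these results.
\begin{enumerate}
\item If no cell is empty and $\se/\sg$ is bounded, then $\kappa$ is bounded however unequal the cell sizes are. The error in (a) is then $O(1/(\sg m_L^2g_1\cdots g_{r+1}))$. The case $K=2$, $r=0$ is \eqref{eq:LSW} with $\varepsilon=0$.

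\item Most cells may be empty. Since $q/N\le K/g_1$, Lemma~\ref{lem:kappa}(b) gives $\kappa\le2w_U/(pw_L)$ with probability at least $1-1/N$ once $pg_1\ge16K\log N$. For bounded $w_U/w_L$, each $g_k$ in (a) and (b) is then replaced by $pg_k$. This relies on having only one power of $\kappa$ for each factor in \eqref{eq:main}.

\item Fewer than $g_T$ cells differ from a given cell in exactly the factors in $T$. By (b), the absolute row sums of $\bV^{-1}$ are therefore bounded when $\kappa$, $m_U$ and $1/\se$ are bounded. This cannot be deduced from \eqref{eq:LSW}.

\item The proof bounds the alternating sums of the $\bP_R$ for arbitrary weights $w_c\ge0$ with $\omega>0$. Letting all $\sigma_S^2\to\infty$ gives the same expansion for the weighted least squares hat matrix of any factorial fixed-effects model.
\end{enumerate}

To prove Theorem~\ref{thm:main}, we attach a complex parameter $z_k$ to the levels $c_k$ and $c'_k$. The value $z_k=1$ gives the original model, and $z_k=0$ detaches these levels from the effects that are shared along factor $k$. The entry $\bU_T(x,x')$ becomes a mixed difference of an even holomorphic function, which we show to be bounded for $|z_k|$ up to order $(g_k/\kappa)^{1/2}$. Decoupling parameters of this kind come from cluster expansions \cite{GJS}, and bounding the entries of an inverse by an analytic deformation is an idea of Combes and Thomas \cite{CT}. Algebras of operators that are sums of terms acting along subsets of coordinates were studied by Kutsenko \cite{Kut}.

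\subsection{Closed forms for main-effects models}

Suppose now that $\cS=\{\{1\},\dots,\{K\}\}$, with variances $\sigma_1^2,\dots,\sigma_K^2$; the cell effect $\gamma_c$ may still be present. Then $\bU_T=\mathbf 0$ for $0<|T|<K-1$, and $\bU_T=\bV_T^{-1}-\bV_\emptyset^{-1}$ for $|T|=K-1$. Let $w_k(i)$ be the sum of $w_c$ over the cells with $c_k=i$, and $w_{kl}(i,j)$ the sum over those with $c_k=i$ and $c_l=j$. Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:closed}
\bV_{(K-1)}^{-1}(x,x')=\bV_\emptyset^{-1}(x,x')-\frac1{\lambda_c\lambda_{c'}}\sum_{k=1}^K\frac{\sigma_k^2\,1\{c_k=c'_k\}}{1+\sigma_k^2w_k(c_k)} .
\end{equation}
Only $\bU_{[K]}$ remains, and a direct argument bounds it with a small constant. The argument, given in Appendix~\ref{app:add}, starts from a second-order identity for the inverse, as do the graph Laplacian bounds in \cite{LRH,JW}.

\begin{theorem}\label{thm:add}
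For the main-effects model on a connected design, put $d_k=\omega N/g_k$ and
\[
\xi=\max_{k\ne l}\max_{i,j}\frac{w_{kl}(i,j)}{d_kd_l}.
\]
Then $\xi\le w_U/(\omega^2N)$, and
\[
|\bV^{-1}(x,x')-\bV_{(K-1)}^{-1}(x,x')|\le\frac{K^2(K-1)\,\xi}{\lambda_c\lambda_{c'}} .
\]
\end{theorem}

For $K=2$ this gives the direct improvement of \eqref{eq:LSW}. Write $w_{i\cdot}=\sum_jw_{ij}$ and $w_{\cdot j}=\sum_iw_{ij}$.

\begin{corollary}\label{cor:two}
Consider the two-way model on a $g\times h$ table with no empty cell. Then
\begin{equation}\label{eq:first}
\|\bV^{-1}-\bV_\emptyset^{-1}\|_{\max}\le\frac{g+h-1}{gh\,m_L(\se+m_L\sg)},
\end{equation}
with equality in the limit $\sa,\sbb\to\infty$ when the design is balanced. Moreover, for $x$ in cell $(i,j)$ and $x'$ in cell $(i',j')$,
\begin{equation}\label{eq:second}
\bV^{-1}(x,x')=\bV_\emptyset^{-1}(x,x')-\frac1{\lambda_{ij}\lambda_{i'j'}}
\Bigl[\frac{\sa\,1\{i=i'\}}{1+\sa w_{i\cdot}}+\frac{\sbb\,1\{j=j'\}}{1+\sbb w_{\cdot j}}\Bigr]+\bU_{[2]}(x,x'),
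\end{equation}
where
\begin{equation}\label{eq:secondbound}
\|\bU_{[2]}\|_{\max}\le\frac{4w_U}{gh\,m_L^2}\le\frac{4}{gh\,m_L^2}\min\Bigl\{\frac1{\sg},\frac{m_U}{\se}\Bigr\}.
\end{equation}
\end{corollary}

\subsection{Optimality}

The last result gives matching lower bounds. It concerns the model with all $(K-1)$-factor effects, which for $K=2$ is the model of \cite{LSW}. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\cS=\{S:|S|=K-1\}$, and let $g_1\to\infty$ with $K$ fixed.
\begin{enumerate}
\item[(a)] Fix $m\ge1$, $r\in\{0,\dots,K-1\}$ and the variance components, with all $\sigma_S^2>0$. Take the balanced design with cell size $m$, choose a cell $c$, and double the size of every cell that differs from $c$ in more than $r$ factors. For $x$ in $c$, this increases $\bV^{-1}(x,x)$ by at least
\[
\Bigl\{\frac{\se}{2m(\se+m\sg)^2}+o(1)\Bigr\}\frac1{g_1\cdots g_{r+1}} .
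\]
\item[(b)] Let $\se=1$ and $\sg=0$, and let $M=o(g_1)$ be a positive integer. There is a design with all cell sizes in $\{1,M\}$, hence with $\kappa\le M$, and there are observations $x,x'$ in cells of size $M$, such that
\[
\lim_{\min_S\sigma_S^2\to\infty}|\bU_{[K]}(x,x')|=\frac{1+o(1)}{M}\prod_{k=1}^K\frac M{g_k}.
\]
\end{enumerate}
\end{theorem}

The entry $\bV_{(r)}^{-1}(x,x)$ uses only the sizes of cells that differ from $c$ in at most $r$ factors. Any formula with this property takes the same value on the two designs in (a), so on one of them it errs by at least half the stated amount. The order in Corollary~\ref{cor:main}(a) is therefore the best possible for such formulae. For example, no formula based on the row and column of a cell can achieve error $o(1/(gh))$. Part (b) shows that \eqref{eq:main} is attained for $T=[K]$, up to a constant depending only on $K$, even when the unbalance grows almost as fast as $g_1$. For $K=2$ it also shows that the constant $4$ in \eqref{eq:secondbound} cannot be reduced below $1$.

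\section{Numerical Illustration}\label{sec:num}

The figures in this section are evaluations of Corollary~\ref{cor:two}; no simulation is involved. The largest setting in \cite[Section 4]{LSW} has $(\sa,\sbb,\sg,\se)=(5,7,3,4)$, $100$ rows, $95$ columns, and cell sizes between $1$ and $15$. Then $w_U\le15/49$, so the closed form in \eqref{eq:second} has error below $1.3\times10^{-4}$ for every such design. At a diagonal entry belonging to a cell of size one, the row and column terms together exceed $1.36\times10^{-3}$ in absolute value. The error of \eqref{eq:LSW} at that entry is therefore above $1.2\times10^{-3}$.

Accuracy is measured in \cite{LSW} by the inversion residual $n^{-1}\|\bV\widehat\bV^{-1}-\bI_n\|_F$. Take fixed positive variance components, no empty cells and bounded $m_U$. The matrix $\bV\bV_\emptyset^{-1}-\bI_n=\bF\bD\bLam^{-1}\bF^\top$ has of the order of $gh(g+h)$ nonzero entries, each of order one. Hence the residual of \eqref{eq:LSW} has exact order $\min(g,h)^{-1/2}$. The residual of $\bV_{(1)}^{-1}$ is at most $\|\bV\|\,\|\bU_{[2]}\|_{\max}=O(\min(g,h)^{-1})$.

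\section{Discussion}\label{sec:disc}

The entries of $\bV^{-1}$ in a well-conditioned unbalanced design obey the same hierarchy of bounds as in a balanced one, with the loss of one factor $\kappa$ for each factor of the table involved. The first correction to the block-diagonal approximation is explicit for every $K$. For main-effects models without empty cells, the explicit terms leave an error of order $1/N$ when $w_U/m_L^2$ is bounded.

Like \eqref{eq:LSW}, these are entrywise results. In a balanced two-way table with cell size $m$, the remainder $\bU_{[2]}$ tends to $\bJ_n/\{n(\se+m\sg)\}$ as $\sa,\sbb\to\infty$. Its spectral norm is thus not small, and $\bV_{(1)}^{-1}$ need not be positive definite. Iterative methods \cite{GHO,PPZ} remain the natural way to solve linear systems in $\bV$. We have not optimized the constant $256|T|^2$, and our bounds need not be small when the number of observations per level stays bounded.

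\appendix

\section{Proofs}

The lemmas used here are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $R\subseteq T$, the matrix $\bV_R$ is block diagonal over the $T$-subtables. This proves the first assertion. Since $T\ne\emptyset$, the signs in \eqref{eq:U} sum to zero, and \eqref{eq:woodbury} with $\lambda_c^2w_c=m_c\lambda_c$ gives
\begin{equation}\label{eq:UP}
\bU_T(x,x')=-\frac1{(m_c\lambda_c\,m_{c'}\lambda_{c'})^{1/2}}\sum_{R\subseteq T}(-1)^{|T\setminus R|}\bP_R(c,c').
\end{equation}
Put
\[
\rho_k=\Bigl(\frac{g_k}{128|T|^2\kappa}\Bigr)^{1/2},\qquad T_1=\{k\in T:\rho_k\ge1\}.
\]
The $k$th factor in \eqref{eq:main} equals $2\rho_k^{-2}$ for $k\in T_1$ and $2$ otherwise. Group the sum in \eqref{eq:UP} by the value of $R\setminus T_1$. There are $2^{|T\setminus T_1|}$ groups, so it suffices to show, for each $T_0\subseteq T\setminus T_1$, that
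\begin{equation}\label{eq:goal}
\Bigl|\sum_{R\subseteq T_1}(-1)^{|T_1\setminus R|}\bP_{T_0\cup R}(c,c')\Bigr|\le5\prod_{k\in T_1}\frac2{\rho_k^2}.
\end{equation}
Fix $T_0$, and write $\cS'=\cS_{T_0\cup T_1}$ and $\bL=\bL_{T_0\cup T_1}$. If $T_1$ is empty, \eqref{eq:goal} follows from $\|\bP_{T_0}\|\le1$. If $\cS'$ is empty, its left side is zero. We assume that both are nonempty.

\medskip\noindent\emph{Step 1: the deformation.}
For $k\in T_1$, let $\bchi_k\in\mathbb R^{g_k}$ be the indicator vector of the set $\{c_k,c'_k\}$, which has one or two elements. For $z\in\mathbb C^{T_1}$ define
\[
\bE_k=\bI_{g_k}+\frac{z_k-1}{g_k}\bchi_k\bone_{g_k}^\top\quad(k\in T_1),\qquad
\bE_k=\bI_{g_k}\quad(k\notin T_1),\qquad \bv_k=\bE_k\bone_{g_k}.
\]
For $k\in T_1$, the vector $\bv_k$ equals $z_k$ at the levels $c_k,c'_k$ and $1$ elsewhere. Let $\bZ_S(z)$ be the Kronecker product whose $k$th factor is $\bI_{g_k}$ if $k\in S$ and $\bv_k$ otherwise. Put $\bL(z)=[\sigma_S\bZ_S(z)]_{S\in\cS'}$ and $\bY=\bW^{1/2}\bL(z)$. Whenever $\bI+\bY^\top\bY$ is invertible, define
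\begin{equation}\label{eq:Pz}
\bP(z)=\bY(\bI+\bY^\top\bY)^{-1}\bY^\top=\bI-(\bI+\bY\bY^\top)^{-1},
\end{equation}
and let $f(z)$ be the $(c,c')$ entry of $\bP(z)$. This is a rational function of $z$.

\medskip\noindent\emph{Step 2: $f$ is defined and $|f|\le5$ on the polydisc $|z_k|\le\rho_k$, $k\in T_1$.}
On this polydisc $|z_k-1|\le2\rho_k$, so
\[
\|\bE_k-\bI\|\le2\rho_k\sqrt{2/g_k}=\frac1{4|T|\sqrt\kappa}.
\]
Expanding a Kronecker product of any subfamily of the $\bE_k$ shows that its distance from the identity is at most
\begin{equation}\label{eq:near}
\Bigl(1+\frac1{4|T|\sqrt\kappa}\Bigr)^{|T|}-1\le e^{1/(4\sqrt\kappa)}-1\le\frac{e^{1/4}-1}{\sqrt\kappa}\le\frac2{7\sqrt\kappa}.
\end{equation}
The second inequality uses convexity and $\kappa\ge1$. Let
\[
\bE=\bigotimes_{k\in[K]}\bE_k,\qquad \bE_S=\bigotimes_{k\in S}\bE_k,\qquad \widetilde\bE=\diag(\bE_S:S\in\cS').
\]
Comparing Kronecker factors gives $\bZ_S(z)\bE_S=\bE\bZ_S$, and hence $\bL(z)\widetilde\bE=\bE\bL$. Now set
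\[
\bX=\begin{bmatrix}\bI\\ \bW^{1/2}\bL\end{bmatrix},\qquad
\bX(z)=\begin{bmatrix}\bI\\ \bY\end{bmatrix},\qquad\text{so that}\qquad
\bX(z)\widetilde\bE-\bX=\begin{bmatrix}\widetilde\bE-\bI\\ \bW^{1/2}(\bE-\bI)\bL\end{bmatrix}.
\]
For any complex vector $\bu$, the real and imaginary parts of $\bL\bu$ lie in $\cM$, so $w_U\|\bL\bu\|^2\le\kappa\|\bW^{1/2}\bL\bu\|^2$. With \eqref{eq:near}, this yields
\begin{equation}\label{eq:relative}
\|(\bX(z)\widetilde\bE-\bX)\bu\|^2\le\frac4{49\kappa}\bigl(\|\bu\|^2+w_U\|\bL\bu\|^2\bigr)\le\frac4{49}\|\bX\bu\|^2 .
\end{equation}
Let $\bGam=(\bX^\top\bX)^{-1/2}$, $\bO=\bX\bGam$ and $\bO(z)=\bX(z)\widetilde\bE\bGam$. The matrix $\bO$ is real with orthonormal columns, and \eqref{eq:relative} says that $\|\bO(z)-\bO\|\le2/7$. Transposition preserves the spectral norm, so
\[
\|\bO(z)\|\le\frac97,\qquad \|\bO(z)^\top\bO(z)-\bI\|\le\frac47+\frac4{49}=\frac{32}{49}.
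\]
Thus $\bO(z)^\top\bO(z)=(\widetilde\bE\bGam)^\top(\bI+\bY^\top\bY)(\widetilde\bE\bGam)$ has an inverse of norm at most $49/17$. Its square factors $\widetilde\bE\bGam$ and $\bI+\bY^\top\bY$ are therefore invertible, and
\[
\bX(z)\{\bX(z)^\top\bX(z)\}^{-1}\bX(z)^\top=\bO(z)\{\bO(z)^\top\bO(z)\}^{-1}\bO(z)^\top .
\]
The right side has norm at most $(81/49)(49/17)<5$, and $\bP(z)$ is the lower right block of the left side. Hence $|f|\le5$ on the closed polydisc. Invertibility is an open condition, so $f$ is holomorphic in a neighbourhood of it.

\medskip\noindent\emph{Step 3: $f$ is even in each variable.}
We have
\begin{equation}\label{eq:YY}
\bY\bY^\top=\bW^{1/2}\Bigl\{\sum_{S\in\cS'}\sigma_S^2\bZ_S(z)\bZ_S(z)^\top\Bigr\}\bW^{1/2},
\end{equation}
and the $k$th Kronecker factor of each summand is $\bI_{g_k}$ or $\bv_k\bv_k^\top$. Replacing $z_k$ by $-z_k$ conjugates either factor by $\bI_{g_k}-2\diag(\bchi_k)$. Since $\bW$ is diagonal, $\bY\bY^\top$ and $\bP(z)$ are conjugated by the diagonal matrix with entry $-1$ at the cells $b$ with $b_k\in\{c_k,c'_k\}$ and entry $1$ elsewhere. Both $c$ and $c'$ receive the sign $-1$, so $f$ is unchanged.

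\medskip\noindent\emph{Step 4: the values of $f$ on $\{0,1\}^{T_1}$.}
Let $z=1_R$ be the indicator vector of $R\subseteq T_1$. Let $\bQ$ be the coordinate projection onto the cells $b$ with $b_k\in\{c_k,c'_k\}$ for all $k\in T_1\setminus R$. These cells include $c$ and $c'$. Consider $S\in\cS'$. If some $k\in T_1\setminus R$ is not in $S$, then $\bQ\bZ_S(z)=\mathbf 0$, because $\bv_k$ vanishes at $c_k$ and $c'_k$. The remaining sets $S$, those containing $T_1\setminus R$, are exactly the members of $\cS_{T_0\cup R}$. For them $\bZ_S(z)=\bZ_S$, and $\bZ_S\bZ_S^\top$ commutes with $\bQ$. By \eqref{eq:YY}, the matrices $\bY\bY^\top$ and $\bW^{1/2}\bD_{T_0\cup R}\bW^{1/2}$ both commute with $\bQ$ and agree on its range. Comparing \eqref{eq:Pz} with \eqref{eq:woodbury} gives
\[
f(1_R)=\bP_{T_0\cup R}(c,c').
\]

By Steps 2--4, Lemma~\ref{lem:mixed} applies to $f$ and gives \eqref{eq:goal}.
\end{proof}

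\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
For (a), sum \eqref{eq:main} over the sets $T$ with $|T|>r$. In each product use the second entry of the minimum for $r+1$ of the factors and the first entry for the others. For (b), only the terms $\bU_{T'}$ with $T'\supseteq T$ contribute to $\bV^{-1}(x,x')$, and we use the second entry for the factors in $T$.

For (c), the identity is inclusion--exclusion. Let $\bP_R^{(t)}$ be $\bP_R$ with every $\sigma_S^2$ multiplied by $t$, which does not change $\kappa$. The derivative of $\log\det(\bI+t\bW^{1/2}\bD_R\bW^{1/2})$ is $t^{-1}\tr\bP_R^{(t)}$. Lemma~\ref{lem:reduce} therefore gives, for $T\ne\emptyset$,
\[
\ell_T=\int_0^1\tau(t)\,\frac{dt}t,\qquad \tau(t)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\tr\bP_R^{(t)} .
\]
Empty cells do not contribute to the traces, so \eqref{eq:main} and \eqref{eq:UP} give $|\tau(t)|\le C_KN\kappa^{|T|}/g_T$. Also $0\le\tr\bP_R^{(t)}\le t\tr(\bW\bD_R)$, so $|\tau(t)|\le2^KtNw_U\sigma^2$. Use the second bound for $t\le1/\{g_T(1+w_U\sigma^2)\}$ and the first for larger $t$.
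\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}

\begin{proof}
The bound on $\xi$ follows from $w_{kl}(i,j)\le w_UN/(g_kg_l)$. The indicator of the cells with $c_k=i$ lies in $\cM$, so $w_k(i)\ge d_k>0$. By continuity we may assume that all $\sigma_k^2>0$.

Let $\bZ=[\bZ_{\{1\}},\dots,\bZ_{\{K\}}]$ and $\bOm=\diag(\sigma_k^{-2}\bI_{g_k})+\bZ^\top\bW\bZ$, so that $\bH_{[K]}=\bZ\bOm^{-1}\bZ^\top$. Write $\bOm=\bA^{-1}+\bB$. Here $\bA$ is diagonal with entries $a_k(i)=\{\sigma_k^{-2}+w_k(i)\}^{-1}\le1/d_k$, while $\bB$ has zero diagonal blocks and off-diagonal blocks $(w_{kl}(i,j))$. Substituting $\bOm^{-1}=\bA-\bOm^{-1}\bB\bA$ into the right side of $\bOm^{-1}=\bA-\bA\bB\bOm^{-1}$ gives
\begin{equation}\label{eq:resolvent}
\bH_{[K]}=\bZ\bA\bZ^\top-\bZ\bA\bB\bA\bZ^\top+\bZ\bA\bB\bOm^{-1}\bB\bA\bZ^\top .
\end{equation}
Inserted in \eqref{eq:woodbury}, the first term produces \eqref{eq:closed}. Each entry of $\bZ\bA\bB\bA\bZ^\top$ is a sum of $K(K-1)$ numbers in $[0,\xi]$. The third term is positive semidefinite, so its largest absolute entry is on the diagonal. It thus suffices to prove
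\begin{equation}\label{eq:phi}
\bphi^\top\bOm^{-1}\bphi\le K(K-1)^2\xi ,
\end{equation}
where $\bphi$ is the column of $\bB\bA\bZ^\top$ belonging to an arbitrary cell $c$.

The $l$th block of $\bphi$ is $\bphi_l=\sum_{k\ne l}s_k\bpi_{kl}$, where
\[
s_k=a_k(c_k)w_k(c_k)\in(0,1),\qquad \bpi_{kl}(j)=\frac{w_{kl}(c_k,j)}{w_k(c_k)}\le\xi d_l .
\]
Let a tilde denote subtraction of the mean from a vector. Each $\bpi_{kl}$ is a probability vector, so
\[
\|\widetilde\bpi_{kl}\|^2=\|\bpi_{kl}\|^2-\frac1{g_l}\le d_l\Bigl(\xi-\frac1{\omega N}\Bigr),
\qquad\text{and hence}\qquad
\sum_l\frac{\|\widetilde\bphi_l\|^2}{d_l}\le K(K-1)^2\Bigl(\xi-\frac1{\omega N}\Bigr).
\]
Let $\bu$ have blocks $\bu_l$ with means $\bar u_l$, and put $s=\sum_ks_k$. From $\bu^\top\bZ^\top\bW\bZ\bu\ge\omega\|\bZ\bu\|^2$ and the orthogonality of main effects in a complete table,
\[
\bu^\top\bOm\bu\ge\sum_ld_l\|\widetilde\bu_l\|^2+\omega N\Bigl(\sum_l\bar u_l\Bigr)^2+\sum_l\frac{g_l\bar u_l^2}{\sigma_l^2}.
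\]
The entries of $\bphi_l$ sum to $s-s_l$, so
\[
\bphi^\top\bu=\sum_l\widetilde\bphi_l^\top\widetilde\bu_l+(s-1)\sum_l\bar u_l+\sum_l(1-s_l)\bar u_l .
\]
Now $\bphi^\top\bOm^{-1}\bphi=\max_{\bu}(2\bphi^\top\bu-\bu^\top\bOm\bu)$. Maximizing term by term gives
\[
\bphi^\top\bOm^{-1}\bphi\le\sum_l\frac{\|\widetilde\bphi_l\|^2}{d_l}+\frac{(s-1)^2}{\omega N}+\sum_l\frac{(1-s_l)^2\sigma_l^2}{g_l}.
\]
Since $(1-s_l)\sigma_l^2=a_l(c_l)\le s_l/d_l$, the last two terms total at most
\[
\frac1{\omega N}\Bigl\{(s-1)^2+\sum_ls_l(1-s_l)\Bigr\}.
\]
The expression in braces is affine in each $s_l$. Its maximum on $[0,1]^K$ is therefore attained at a vertex and equals $(K-1)^2$. Adding the two estimates proves \eqref{eq:phi}. Finally, $K(K-1)+K(K-1)^2=K^2(K-1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

\begin{proof}
Here $q=g+h-1$, $\omega\ge w_L$ and $w_L\lambda_L=m_L$. So \eqref{eq:first} follows from \eqref{eq:woodbury} and Lemma~\ref{lem:kappa}(c). In a balanced design, $w_L\bH_{[2]}$ converges to the orthogonal projection onto $\cM$ as $\sa,\sbb\to\infty$. That projection has diagonal entries $q/N$, which gives equality. Equation \eqref{eq:second} is \eqref{eq:expansion} combined with \eqref{eq:closed}. Theorem~\ref{thm:add} bounds the remainder by $4w_U/(w_L^2\lambda_L^2gh)$, which is \eqref{eq:secondbound}.
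\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\bSig_0=w^{-1}\bI+\bD$ be the matrix $\bSig$ of a balanced design with common weight $w$. Let $\bPi_R$ be the Kronecker product whose $k$th factor is $\bJ_{g_k}/g_k$ for $k\in R$ and $\bI_{g_k}-\bJ_{g_k}/g_k$ otherwise. These are mutually orthogonal projections summing to $\bI$, and
\begin{equation}\label{eq:balanced}
\bSig_0^{-1}=\sum_{R\subseteq[K]}\Bigl(w^{-1}+\sum_{k\in R}g_k\sigma^2_{[K]\setminus\{k\}}\Bigr)^{-1}\bPi_R .
\end{equation}

(a) Here $w=m/(\se+m\sg)$. Doubling a cell lowers its value of $1/w$ by $\delta=\se/(2m)$. The second design therefore has $\bSig=\bSig_0-\delta\bQ$, where $\bQ$ is the coordinate projection onto the doubled cells. For every vector $\bv$ we have $\bSig^{-1}(c,c)\ge2\bv(c)-\bv^\top\bSig\bv$. Taking $\bv$ to be column $c$ of $\bSig_0^{-1}$ gives
\begin{equation}\label{eq:convex}
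\bSig^{-1}(c,c)-\bSig_0^{-1}(c,c)\ge\delta\sum_{b\text{ doubled}}\bSig_0^{-1}(c,b)^2 .
\end{equation}
Let $T=\{1,\dots,r+1\}$. There are $(1+o(1))g_T$ cells $b$ that differ from $c$ in exactly the factors in $T$, and all of them are doubled. For these cells $|\bPi_R(c,b)|\le1/g_T$ for every $R$, and $|\bPi_\emptyset(c,b)|=(1+o(1))/g_T$. The coefficients in \eqref{eq:balanced} with $R\ne\emptyset$ tend to zero, so $|\bSig_0^{-1}(c,b)|=(w+o(1))/g_T$ uniformly in $b$. The right side of \eqref{eq:convex} is thus at least $(\delta w^2+o(1))/g_T$. By \eqref{eq:means}, division by $m^2$ gives the claim.

(b) For $a=0,\dots,K$, let $c^{(a)}$ be the cell whose first $a$ levels equal $2$ and whose other levels equal $1$. Give these $K+1$ cells size $M$ and all others size $1$. Then $w_c=m_c$, and $\kappa\le M$ by Lemma~\ref{lem:kappa}(a). Take $x$ in $c^{(0)}$ and $x'$ in $c^{(K)}$. These cells differ in every factor, so Theorem~\ref{thm:main} and \eqref{eq:means} give
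\begin{equation}\label{eq:corner}
\bU_{[K]}(x,x')=\bV^{-1}(x,x')=M^{-2}\,\bSig^{-1}(c^{(0)},c^{(K)}).
\end{equation}
Let $[\,\cdot\,]_*$ denote the principal submatrix on $c^{(0)},\dots,c^{(K)}$, and take $w=1$ in $\bSig_0$. The matrix $\bSig$ is obtained from $\bSig_0$ by subtracting $1-1/M$ from the diagonal at these cells. Taking Schur complements,
\[
\bigl([\bSig^{-1}]_*\bigr)^{-1}=\bigl([\bSig_0^{-1}]_*\bigr)^{-1}-(1-1/M)\bI .
\]
By \eqref{eq:balanced}, $[\bSig_0^{-1}]_*\to[\bPi_\emptyset]_*=\nu\bC$ as all $\sigma_S^2\to\infty$, where
\[
\nu=\prod_{k=1}^K\Bigl(1-\frac1{g_k}\Bigr),\qquad
\bC(a,b)=\prod_{a<k\le b}(-t_k)\quad(a\le b),\qquad t_k=\frac1{g_k-1}.
\]
For $g_1\ge3$, the matrix $\bC$ is the correlation matrix of a Gaussian Markov chain with successive correlations $-t_k$. Its inverse is tridiagonal, with $(k-1,k)$ entry $t_k/(1-t_k^2)$ and diagonal entries $1+O(g_1^{-2})$. Put $\bTh=\bI+M\{(\nu\bC)^{-1}-\bI\}$. This matrix is tridiagonal, with $\bTh(k-1,k)=(1+o(1))M/g_k$, and $\bTh\to\bI$ because $M=o(g_1)$. For large $g_1$ it is invertible, and $[\bSig^{-1}]_*\to M\bTh^{-1}$ as all $\sigma_S^2\to\infty$. By Cramer's rule,
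\[
|\bTh^{-1}(0,K)|=\frac{\prod_{k=1}^K\bTh(k-1,k)}{\det\bTh}=(1+o(1))\prod_{k=1}^K\frac M{g_k}.
\]
Substitution in \eqref{eq:corner} completes the proof.
\end{proof}

\section{Lemmas}\label{app:lemmas}

\subsection{Lemmas for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Since $\bF^\top\bF=\diag(m_c)$, we have $\bV_\emptyset\bF=\bF\bLam$. Hence $\bV_\emptyset^{-1}\bF=\bF\bLam^{-1}$ and $\bF^\top\bV_\emptyset^{-1}\bF=\bW$. The Woodbury identity, applied to $\bV_\emptyset+(\bF\bL_T)(\bF\bL_T)^\top$ and to $\bI+(\bW^{1/2}\bL_T)(\bW^{1/2}\bL_T)^\top$, gives \eqref{eq:woodbury}. Sylvester's determinant identity gives the formula for $\det\bV_T$. If $\bW$ is invertible, the second part of \eqref{eq:woodbury} reads $\bH_{[K]}=\bW^{-1}-\bW^{-1}\bSig^{-1}\bW^{-1}$, and \eqref{eq:means} follows because $\lambda_cw_c=m_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
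Part (a) follows from $w_c\ge w_L$, $w_U\le m_U/\lambda_L$ and $w_U\le1/\sg$.

Let $\bPi$ be the orthogonal projection onto $\cM$. Permutations of the levels within factors preserve $\cM$ and act transitively on the cells, so every diagonal entry of $\bPi$ equals $q/N$.

For (b), we use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. Take independent positive semidefinite $q\times q$ random matrices of norm at most $b$, and let $\mu$ be the smallest eigenvalue of the expectation of their sum. Then the smallest eigenvalue of the sum is at most $\mu/2$ with probability at most $q\exp\{-\mu/(8b)\}$. Let $\bv_c^\top$ be the rows of an $N\times q$ matrix whose columns are an orthonormal basis of $\cM$. Apply the inequality to $1\{m_c\ge1\}\bv_c\bv_c^\top$, for which $b=q/N$ and $\mu\ge p$. The claim follows from $w_c\ge w_L1\{m_c\ge1\}$.

For (c), write $\bL=\bL_{[K]}$. In the positive semidefinite order,
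\[
\mathbf 0\preceq\bH_{[K]}\preceq\bL(\bI+\omega\bL^\top\bL)^{-1}\bL^\top\preceq\omega^{-1}\bPi ,
\]
and the largest absolute entry of a positive semidefinite matrix is on its diagonal.
\end{proof}

\subsection{A lemma for Theorem~\ref{thm:main}}

The last lemma is a form of the Schwarz lemma on a polydisc.

\begin{lemma}\label{lem:mixed}
Let $A$ be a finite set and let $\rho_k\ge1$ for $k\in A$. Suppose that $f$ is holomorphic in a neighbourhood of the polydisc $\{z\in\mathbb C^A:|z_k|\le\rho_k\}$. Suppose also that on this polydisc $f$ is even in each variable and $|f|\le b$. Then
\[
\Bigl|\sum_{R\subseteq A}(-1)^{|A\setminus R|}f(1_R)\Bigr|\le b\prod_{k\in A}\frac2{\rho_k^2}.
\]
\end{lemma}

\begin{proof}
Let $z^R$ be $z$ with its coordinates outside $R$ set to zero, and put $\psi(z)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}f(z^R)$. Then $|\psi|\le2^{|A|}b$ on the polydisc. The Taylor series of $\psi$ consists of those monomials of $f$ that involve every variable. By evenness, each of them is divisible by $\prod_kz_k^2$. So $\psi(z)/\prod_kz_k^2$ is holomorphic, and its modulus on the torus $|z_k|=\rho_k$ is at most $b\prod_k2\rho_k^{-2}$. By the maximum principle, the same bound holds at $z=(1,\dots,1)$.
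\end{proof}

\end{document}
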